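# Discrete Separation without Submodularity: Sequential Rounding of the Midpoint

Claude

*Autonomous unpublished manuscript*

**Abstract**

L$^\natural$-convex functions are characterized by a midpoint inequality in which one copy of the midpoint is rounded up and the other down. This paper asks whether other roundings also give a discrete separation theorem. We show that every *sequential* rounding does, that is, every rounding whose direction in each coordinate depends only on the preceding coordinates of the two points. For integer-valued functions that are convex and concave with respect to the same sequential rule, separation and Fenchel duality hold with integer solutions, under the usual condition on effective domains. For a subfamily, the priority rules, each class is full-dimensional on every box and is maximal for separation. The priority rules include at least $2^{n^3/6-O(n^2)}$ translation-invariant classes on $\mathbf Z^n$ that are pairwise inequivalent under unimodular transformations. L$^\natural$-convexity is one of them. A new one appears for $n=4$ and contains the quadratic form of the lattice $D_4$.

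Keywords: discrete midpoint convexity, integral convexity, discrete separation, Fenchel duality.
AMS Classifications: 90C10; 90C25, 90C27, 52C07.

## 1 Introduction

Separation by an affine function with integer coefficients is a central property in discrete convexity. Frank [5] proved it for submodular and supermodular set functions. Murota extended it to L- and M-convex functions (see [15]), and Fujishige and Murota [6] carried it over to the submodular integrally convex functions of Favati and Tardella [4].

For $z\in\mathbf R^n$ let $\mathrm N(z)=\{p\in\mathbf Z^n\mid \lfloor z_i\rfloor\le p_i\le\lceil z_i\rceil\ (i=1,\dots,n)\}$. A *distribution* will mean a finitely supported probability distribution on $\mathbf Z^n$, and a *box* a finite nonempty discrete rectangle. For $g:\mathbf Z^n\to\mathbf R\cup\{+\infty\}$, let $\overline g(z)$ be the least average of $g$ over distributions on $\mathrm N(z)$ with mean $z$. The function $g$ is *integrally convex* if $\overline g$ is convex, and a set is integrally convex if its indicator function is. We write $\operatorname{dom}g$ for the set where $g$ is finite, and put

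$$g^\bullet(x)=\sup_{p\in\mathbf Z^n}\{\langle p,x\rangle-g(p)\},\qquad h^\circ(x)=\inf_{p\in\mathbf Z^n}\{\langle p,x\rangle-h(p)\}\qquad(x\in\mathbf Z^n).$$

**Theorem 1.1 (Fujishige–Murota [6])** *A function $g:\mathbf Z^n\to\mathbf Z\cup\{+\infty\}$ with $\operatorname{dom}g\ne\emptyset$ is submodular and integrally convex if and only if*

$$g(p)+g(q)\ge g\left(\left\lceil\frac{p+q}2\right\rceil\right)+g\left(\left\lfloor\frac{p+q}2\right\rfloor\right),\qquad p,q\in\mathbf Z^n.\tag{1.1}$$

*Suppose that $g$ and $-h$ are two such functions and that*

$$\operatorname{dom}g\cap\operatorname{dom}h\ne\emptyset\quad\text{or}\quad\operatorname{dom}g^\bullet\cap\operatorname{dom}h^\circ\ne\emptyset.\tag{1.2}$$

*If $g\ge h$, then an affine function with integer coefficients lies between them.* □

These functions are called L$^\natural$-convex. Inequality (1.1) involves a choice: every fractional coordinate is rounded up in the same copy of the midpoint. That choice is what produces submodularity, and the separation theorem in [6] is derived through submodularity. We ask whether the choice is essential. Which other roundings of the midpoint give a discrete separation theorem?

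Earlier variants of (1.1) lose separation. Moriguchi, Murota, Tamura and Tardella [13] impose it only on pairs at distance at least two, and Tamura and Tsurumi [18] round the midpoint toward $p$ and toward $q$. Both classes contain every function on $\{0,1\}^n$. Among positive results, Danilov and Koshevoy [3] obtain theories of discrete convexity from unimodular systems. Murota and Tamura prove integral biconjugacy for integrally convex functions [16], and Fenchel duality when one function is integrally convex and the other is separable [17]. Iwamasa [10] obtains midpoint characterizations and integral conjugacy over the classical root systems.

We show that submodularity can be dropped: it suffices to round the coordinates one after another, without looking ahead. This gives many new classes of integrally convex functions in which duality holds with neither function separable. The separating slopes need not form an integral polyhedron, as they do in the L$^\natural$- and M$^\natural$-convex theories.

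Two ingredients have precedents. Operations that are triangular in the coordinates were used by Halikias, Klartag and Slomka [9], following Knothe, to prove discrete Brunn–Minkowski inequalities. The triangulations underlying our priority rules are iterated staircase liftings, of the kind used for chimney polytopes in [8].

Section 2 states the results, §3 draws consequences and gives an example, and §4 contains the main proofs.

## 2 Results

A *rounding rule* is a map $\mu:(p,q)\mapsto(u,v)$ on $\mathbf Z^n\times\mathbf Z^n$ such that

$$\{u_i,v_i\}=\left\{\left\lceil\frac{p_i+q_i}2\right\rceil,\left\lfloor\frac{p_i+q_i}2\right\rfloor\right\},\qquad i=1,\dots,n.$$

A function $g:\mathbf Z^n\to\mathbf R\cup\{+\infty\}$ with $\operatorname{dom}g\neq\emptyset$ is *$\mu$-convex* if

$$g(p)+g(q)\ge g(u)+g(v),\qquad (u,v)=\mu(p,q),\tag{2.1}$$

for all $p,q$. A function $h$ is *$\mu$-concave* if $-h$ is $\mu$-convex. Affine functions and indicator functions of boxes are $\mu$-convex. So is a sum of $\mu$-convex functions whose domains meet.

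Write $p[k]=(p_1,\dots,p_k)$. The rule is *sequential* if there are functions $\theta_i:\mathbf Z^{i-1}\times\mathbf Z^{i-1}\to\{0,1\}$ with

$$u_i=\left\lfloor\frac{p_i+q_i+\theta_i(p[i-1],q[i-1])}2\right\rfloor,\qquad v_i=p_i+q_i-u_i.\tag{2.2}$$

The functions $\theta_i$ are arbitrary. The choice $\theta_i\equiv1$ gives (1.1). Our main result is a min-max formula.

**Theorem 2.1** *Let $\mu$ be sequential. Let $g:\mathbf Z^n\to\mathbf Z\cup\{+\infty\}$ be $\mu$-convex and $h:\mathbf Z^n\to\mathbf Z\cup\{-\infty\}$ be $\mu$-concave, and assume (1.2). Then*

$$\inf_{p\in\mathbf Z^n}\{g(p)-h(p)\}=\sup_{x\in\mathbf Z^n}\{h^\circ(x)-g^\bullet(x)\}.\tag{2.3}$$

*Both extrema are attained when the common value is finite.* □

An arbitrary sequential rule may have few convex functions, so we single out rules that have many. Choose a total order $\prec_k$ on $\mathbf Z^k$ for each $k=0,\dots,n-1$. The associated *priority rule* builds $u$ and $v$ coordinate by coordinate. It gives the ceiling to $u_i$ if $v[i-1]\preceq_{i-1}u[i-1]$, and to $v_i$ otherwise. This rule is sequential. It is called *linear* if each $\prec_k$ compares the values of a real linear form $\ell_k$ that is injective on $\mathbf Z^k$.

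A priority rule also determines a distribution $\lambda^z$ with mean $z$ for each $z\in\mathbf R^n$. Given $\lambda^{z[i-1]}$, list its support in decreasing order under $\prec_{i-1}$. Append the coordinate $\lfloor z_i\rfloor+1$ to the first $z_i-\lfloor z_i\rfloor$ units of mass and $\lfloor z_i\rfloor$ to the rest, splitting one point if necessary. This gives $\lambda^{z[i]}$. Let $\hat g(z)$ be the average of $g$ under $\lambda^z$.

**Theorem 2.2** *Let $\mu$ be a priority rule. For $g:\mathbf Z^n\to\mathbf Z\cup\{+\infty\}$ with $\operatorname{dom}g\ne\emptyset$, the following are equivalent.*

(a) *$g$ is integrally convex and satisfies (2.1) whenever $\|p-q\|_\infty=1$.*

(b) *$g$ is $\mu$-convex.*

(c) *$\operatorname{dom}g$ is integrally convex and $g$ satisfies (2.1) whenever $\|p-q\|_\infty\le2$.*

(d) *$\hat g$ is convex on $\mathbf R^n$.*

(e) *For every integer-valued $\mu$-concave $h\le g$ with finite domain, some affine function lies between $h$ and $g$.* □

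By (e), no further integer-valued function can be added to the class without losing separation.

**Theorem 2.3**

(1) *For every priority rule and every box $B$, the real-valued $\mu$-convex functions with domain $B$ form a full-dimensional cone in $\mathbf R^B$. For $B=\{0,1\}^n$ with $n\ge2$, at least $2^{2^{n-2}}$ different cones arise.*

(2) *The class of a linear priority rule is invariant under translations and contains a nonempty open set of positive definite quadratic forms.*

(3) *There is a family of at least $2^{\binom n3}3^{-n^2}$ linear priority rules such that no affine unimodular change of variables maps the class of one into the class of another.* □

**Remark 2.1** Lexicographic orders, or forms $\ell_k$ with positive coefficients, give the rounding in (1.1). In that case $\hat g$ is the Lovász extension [11] on each unit cube, and the inequalities in (a) express local submodularity. □

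**Remark 2.2** Theorem 2.1 does not hold for all rounding rules. Let $n=3$, and let $S$ be the set of odd coordinates of $p+q$. Put $u-v=e_i-e_j$ if $S=\{i,j\}$ with $i<j$, and $u-v=\chi_S$ otherwise. Here $e_i$ is a unit vector and $\chi_S$ is the characteristic vector of $S$. The disjoint sets $\{e_1,e_2,e_3\}$ and $\{0,(1,1,1)\}$ have $\mu$-convex indicator functions, but their convex hulls meet. We do not claim that being sequential is necessary for (2.3). □

## 3 Implications

### 3.1 Separation and conjugacy

**Theorem 3.1** *Under the assumptions of Theorem 2.1, the following hold.*

(1) *If $g\ge h$, there are $\beta\in\mathbf Z$ and $x\in\mathbf Z^n$ with $g(p)\ge\beta+\langle p,x\rangle\ge h(p)$ for all $p\in\mathbf Z^n$.*

(2) *If $g^\bullet\ge h^\circ$, there are $\alpha\in\mathbf Z$ and $p\in\mathbf Z^n$ with $g^\bullet(x)\ge\alpha+\langle p,x\rangle\ge h^\circ(x)$ for all $x\in\mathbf Z^n$.*

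(Proof) In (1), the value of (2.3) is nonnegative. Hence $h^\circ(x)\ge g^\bullet(x)$ for some $x$, and we take $\beta=-g^\bullet(x)$. In (2), the value is nonpositive. Hence $g(p)\le h(p)$ for some $p$, and we take $\alpha=-g(p)$. □

Taking $h$ with a one-point domain in Theorem 2.1 gives $\operatorname{dom}g^\bullet\neq\emptyset$ and then $g^{\bullet\bullet}=g$. Thus each class has a conjugate class, in one-to-one correspondence with it, and both admit integral separation. For domains in $\{0,1\}^n$, part (1) extends Frank's sandwich theorem to all the cones of set functions in Theorem 2.3(1).

### 3.2 Minimization

**Theorem 3.2** *Let $\mu$ be a priority rule whose orders are given by a comparison oracle. Let $g$ and $-h$ be integer-valued $\mu$-convex functions given by evaluation oracles. Suppose that both have the same box $B\subseteq[-K,K]^n$ as domain and have absolute value at most $M$ on $B$, where $K,M\ge2$. Then a minimizer of $g$, and optimal solutions of both sides of (2.3), can be found in time polynomial in $n$, $\log K$ and $\log M$.* □

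The proof is at the end of §4.

### 3.3 An example in four variables

Take injective forms $\ell_1,\ell_2,\ell_3$ close to $p_1$, $p_1+p_2$ and $2p_1+2p_2-p_3$, respectively. The resulting rule is that of (1.1), with one exception. When $p+q$ is odd in exactly the coordinates 3 and 4, these are rounded in opposite directions. Thus $u-v=\pm r(S)$, where $r(\{3,4\})=e_3-e_4$ and $r(S)=\chi_S$ for all other $S$.

Consider the form of the root lattice $D_4$,

$$g(p)=\sum_{i=1}^4p_i^2-(p_1+p_2)(p_3+p_4)+p_3p_4=\Big(p_1-\frac s2\Big)^2+\Big(p_2-\frac s2\Big)^2+\frac{p_3^2+p_4^2}2,$$

where $s=p_3+p_4$. We have $g(r(S))=2$ for $S=\{1,2\},\{1,3,4\},\{2,3,4\}$, and $g(r(S))=1$ for the other twelve nonempty sets. The parity of $g$ is constant on each class modulo $2\mathbf Z^4$, so $r(S)$ minimizes $g$ in its class. Every quadratic form $Q$ satisfies

$$Q(p)+Q(q)-Q(u)-Q(v)=\tfrac12\big(Q(p-q)-Q(u-v)\big).\tag{3.1}$$

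Hence $g$ is $\mu$-convex.

Let $h$ be $0$ on $\{0,e_1+e_2\}$ and $-\infty$ elsewhere. Then $h$ is $\mu$-concave, $h\le g$, and $h(0)=g(0)$. The real slopes of separating affine functions form the set

$$X=\{x\in\mathbf R^4\mid x_1+x_2\ge0,\ \ \langle p,x\rangle\le g(p)\ \ (p\in\mathbf Z^4)\}.$$

For $x=(1,0,0,0)$ and $x=(0,-1,1,1)$, the Cauchy–Schwarz inequality gives $\langle p,x\rangle^2\le2g(p)$. By integrality, $\langle p,x\rangle\le g(p)$. So their midpoint $x^*=\frac12(1,-1,1,1)$ belongs to $X$. The constraints

$$x_1+x_2\ge0,\qquad x_1+x_3\le1,\qquad x_1+x_4\le1,\qquad x_1+x_2+x_3+x_4\le1$$

are valid on $X$, linearly independent, and tight at $x^*$. Therefore $X$ has a fractional vertex.

For an integer-valued L$^\natural$-convex and L$^\natural$-concave pair that touch at a point, the corresponding set is an intersection of two integral generalized polymatroids. For an M$^\natural$ pair it is an intersection of two integral L$^\natural$-convex polyhedra. In both cases it is an integral polyhedron [15]. So no unimodular change of variables maps the present class into either of those classes.

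Dimension four is the first in which a linear rule gives a new class. Indeed, (4.2) below shows that the vectors $u-v$ are the Voronoi vectors of a positive definite form. For $n\le3$, these vectors are the $\pm\chi_S$ in a suitable basis, because the lattice has an obtuse superbase [2].

## 4 Proofs

We first deduce Theorems 2.1–2.3 from Lemmas 4.1–4.6, which are proved afterwards.

**Proof of Theorem 2.1:** Put $f=-h$ and

$$D(x)=h^\circ(x)-g^\bullet(x)=\inf_p\{g(p)-\langle p,x\rangle\}+\inf_p\{f(p)+\langle p,x\rangle\}.$$

Clearly $D(x)\le m:=\inf(g+f)$. This settles the case $m=-\infty$.

Suppose that $m$ is finite. By integrality it is attained at some $p^*$. Apply Lemma 4.4 to the restrictions of $g$ and $f$ to $B=p^*+\{-1,0,1\}^n$. We obtain $x\in\mathbf Z^n$ with

$$\min_B(g-\langle\cdot,x\rangle)+\min_B(f+\langle\cdot,x\rangle)\ge g(p^*)+f(p^*).$$

Thus $p^*$ attains both minima. By Lemma 4.2 it minimizes both functions over $\mathbf Z^n$, and so $D(x)=m$.

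Finally suppose that $m=+\infty$. The domains of $g$ and $f$ are disjoint, and (1.2) provides $x_0$ with $D(x_0)$ finite. Let $P$ and $P'$ be the convex hulls of the two domains. They are rational polyhedra, by Lemma 4.2 and the fact that the convex hull of an integrally convex set is an integer polyhedron [16, §4.1].

They are also disjoint. Otherwise, for some box $B$, the convex hulls of $B\cap\operatorname{dom}g$ and $B\cap\operatorname{dom}f$ would meet. This contradicts Lemma 4.4 applied to the indicator functions of these two sets with $m=1$. Hence some $c\in\mathbf Z^n$ satisfies $\inf_{P'}\langle\cdot,c\rangle-\sup_P\langle\cdot,c\rangle\ge1$. Then $D(x_0+kc)\ge D(x_0)+k$ for all integers $k\ge0$. □

For a priority rule, call $p$ and $q$ *adjacent* if $\|p-q\|_\infty\le1$ and, for every $i$,

$$p_i>q_i\ \Rightarrow\ q[i-1]\preceq_{i-1}p[i-1],\qquad q_i>p_i\ \Rightarrow\ p[i-1]\preceq_{i-1}q[i-1].$$

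Equal points count as adjacent. The pair $\mu(p,q)$ is adjacent by construction. By Lemma 4.5,

$$\mu(p,q)\text{ is, up to order, the only adjacent pair with sum }p+q.\tag{4.1}$$

**Proof of Theorem 2.2:** We prove (b) ⇒ (c) ⇒ (a) ⇒ (d) ⇒ (b) and (b) ⇔ (e).

(b) ⇒ (c). This follows from Lemma 4.2.

(c) ⇒ (a). A function with an integrally convex domain is integrally convex if $2\overline g((p+q)/2)\le g(p)+g(q)$ whenever $\|p-q\|_\infty=2$ [12] (see [4] for boxes). This inequality follows from (2.1), because $u,v\in\mathrm N((p+q)/2)$.

(a) ⇒ (d). Apply Lemma 4.1 with $B=\mathrm N(z)$, with $\Pi$ the set of nonadjacent pairs in $B$, and with $\Phi$ from Lemma 4.6. By Lemma 4.5 the resulting distribution is $\lambda^z$, so $\hat g(z)\le\overline g(z)$. The reverse inequality holds because $\lambda^z$ is supported in $\mathrm N(z)$. Thus $\hat g=\overline g$ is convex.

(d) ⇒ (b). Lemma 4.5 gives $2\hat g((p+q)/2)=g(u)+g(v)$. Now use convexity and $\hat g=g$ on $\mathbf Z^n$.

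(b) ⇒ (e). We have $\operatorname{dom}g^\bullet\ne\emptyset$ by §3.1, and $\operatorname{dom}h^\circ=\mathbf Z^n$. So Theorem 3.1(1) applies.

(e) ⇒ (b). Let $(u,v)=\mu(p,q)$ and $N\in\mathbf Z$. Let $h$ equal $\min(g,N)$ on $\{u,v\}$ and $-\infty$ elsewhere. It is $\mu$-concave by (4.1). An affine function $a$ with $g\ge a\ge h$ gives

$$g(p)+g(q)\ge a(p)+a(q)=a(u)+a(v)\ge h(u)+h(v).$$

Let $N\to\infty$. □

**Proof of Theorem 2.3:** (1) For adjacent pairs, (2.1) is an identity. The function $\Phi$ of Lemma 4.6 satisfies all the other inequalities strictly, so it is an interior point of the cone.

For the count, let $\prec_{n-1}$ compare the first $n-2$ coordinates lexicographically. For each $a\in\{0,1\}^{n-2}$, order $(a,0)$ and $(a,1)$ freely. This choice decides whether interior points of the cone are strictly submodular or strictly supermodular on the square $\{a\}\times\{0,1\}^2$. Different choices therefore give different cones.

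(2) Put $\ell_0=0$ and

$$E_k=\{d\in\{0,\pm1\}^k\setminus\{0\}\mid d_i\,\ell_{i-1}(d[i-1])\ge0\ \ (i=1,\dots,k)\}.$$

Points $p,q$ are adjacent if and only if $p-q\in E_n\cup\{0\}$. Translation invariance follows from (4.1). Each nonzero class modulo $2\mathbf Z^k$ contains exactly one pair $\pm r$ from $E_k$.

We construct positive definite forms $Q_k$ such that

$$Q_k(d)>Q_k(r)\quad\text{whenever } r\in E_k\cup\{0\},\ \ d\equiv r\!\!\pmod 2,\ \ d\ne\pm r.\tag{4.2}$$

Start with $Q_0=0$. Write $d'=d[k-1]$ and $r'=r[k-1]$, and set

$$Q_k(d)=C\,Q_{k-1}(d')+(d_k-\varepsilon\ell_{k-1}(d'))^2,$$

where $\varepsilon>0$ is so small that $|\varepsilon\ell_{k-1}|<1$ on $\{0,\pm1\}^{k-1}$.

If $d'\ne\pm r'$, then $Q_{k-1}(d')-Q_{k-1}(r')$ is bounded below by a positive constant, while the last term of $Q_k(r)$ is less than 4. So a large $C$ gives (4.2). Otherwise we may assume $d'=r'$. Then $r_k$ is the nearest integer to $\varepsilon\ell_{k-1}(r')$ in its parity class. The only tie occurs for $r'=0$, between $r$ and $-r$. So (4.2) holds in this case too.

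By positive definiteness, (4.2) persists under small perturbations of $Q_n$. By (3.1), it implies $\mu$-convexity.

(3) The set $E_{k+1}$ determines, and is determined by, $E_k$ and the signs of $\ell_k$ on $E_k$. We count sign patterns as in the classical lower bound for threshold functions [14].

The set $E_k$ consists of $E_{k-1}\times\{0\}$ and $2^{k-1}$ pairs $\pm(d,1)$ with distinct $d$. Take an injective form $\ell$ on $\mathbf Z^{k-1}$ and extend it by a last coefficient $c$. The $2^{k-1}$ numbers $-\ell(d)$ are distinct. They cut the $c$-axis into $2^{k-1}+1$ open intervals that give different sign patterns. Each interval contains a $c$ for which the extension is injective. By induction, injective forms realize at least $2^{\binom k2}$ sign patterns on $E_k$. The number of different sets $E_n$ is therefore at least

$$\prod_{k=1}^{n-1}2^{\binom k2}=2^{\binom n3}.$$

The indicator function of a two-point set is $\mu$-convex exactly when the two points are adjacent. So if $p\mapsto Ap+b$ carries one class into another, the corresponding sets satisfy $AE_n\subseteq E_n'$. Both have $2^{n+1}-2$ elements, and hence $AE_n=E_n'$. Since $e_1,\dots,e_n\in E_n$, all entries of $A$ lie in $\{0,\pm1\}$. Each $E_n$ is thus equivalent to at most $3^{n^2}$ such sets. Choose one rule from each equivalence class. □

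We now turn to the lemmas. The first two hold for every rounding rule.

**Lemma 4.1** *Let $B$ be a box and $\Phi:B\to\mathbf R$. Let $\Pi\subseteq B\times B$ be a set of pairs for which $g$ satisfies (2.1) and $\Phi$ satisfies it strictly. For every distribution on $B\cap\operatorname{dom}g$ there is one with the same mean and no larger average of $g$, whose support lies in $B\cap\operatorname{dom}g$ and contains no pair of $\Pi$.*

(Proof) Among the distributions on $B\cap\operatorname{dom}g$ with that mean and no larger average of $g$, take one that minimizes the average of $\Phi$. If its support contained $(p,q)\in\Pi$, moving a small equal mass from $p,q$ to $u,v$ would contradict minimality. □

**Lemma 4.2** *A $\mu$-convex function $g$ is integrally convex, and so is its domain. If $p^*\in\operatorname{dom}g$ minimizes $g$ on $p^*+\{-1,0,1\}^n$, then it minimizes $g$ on $\mathbf Z^n$.*

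(Proof) Apply Lemma 4.1 with $\Phi(p)=\sum_ip_i^2$ and with $\Pi$ the pairs at $\ell_\infty$-distance at least two. A distribution with mean $z$ whose support has no such pair is supported in $\mathrm N(z)$. Hence $\overline g(z)$ is the least average of $g$ over all distributions with mean $z$, which is a convex function of $z$. The same argument applies to the indicator function of $\operatorname{dom}g$.

Suppose that $g(q)<g(p^*)$, with $k=\|q-p^*\|_\infty\ge2$ as small as possible. Both points of $\mu(p^*,q)$ lie within distance $\lceil k/2\rceil<k$ of $p^*$. Their values are at least $g(p^*)$, contradicting (2.1). □

The next lemma is the step that uses the sequential form of the rule. We write $\mu'$ for the sequential rule on $\mathbf Z^{n-1}$ given by $\theta_1,\dots,\theta_{n-1}$.

**Lemma 4.3** *Let $\mu$ be sequential, and let $g,f$ be $\mu$-convex with finite domains. For $d\in\mathbf Z$ put*

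$$w(d)=\min\{g(a,y)+f(a,z)\mid a\in\mathbf Z^{n-1},\ y,z\in\mathbf Z,\ y-z=d\}.$$

*Then $w(d)+w(d')\ge w(\lceil(d+d')/2\rceil)+w(\lfloor(d+d')/2\rfloor)$ for all $d,d'$.*

(Proof) We may assume that the left side is finite. Let $(a,y,z)$ and $(a',y',z')$ attain $w(d)$ and $w(d')$. Put $(b,b')=\mu'(a,a')$, $\theta=\theta_n(a,a')$, and

$$Y=\left\lfloor\frac{y+y'+\theta}2\right\rfloor,\qquad Z=\left\lfloor\frac{z+z'+\theta}2\right\rfloor.$$

The same $b$, $b'$ and $\theta$ serve for both functions:

$$g(a,y)+g(a',y')\ge g(b,Y)+g(b',y+y'-Y),$$
$$f(a,z)+f(a',z')\ge f(b,Z)+f(b',z+z'-Z).$$

Adding these gives $w(d)+w(d')\ge w(Y-Z)+w(d+d'-(Y-Z))$. The numbers inside the two floors differ by $(d+d')/2$. Hence $Y-Z$ is the floor or the ceiling of $(d+d')/2$. □

**Lemma 4.4** *Let $\mu$ be sequential, and let $g,f$ be integer-valued and $\mu$-convex with finite domains. If $m\in\mathbf Z$ and $g+f\ge m$, then some $x\in\mathbf Z^n$ satisfies*

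$$\min(g-\langle\cdot,x\rangle)+\min(f+\langle\cdot,x\rangle)\ge m.$$

(Proof) We use induction on $n$. The case $n=0$ is trivial.

By Lemma 4.3, $\operatorname{dom}w$ is a finite interval, possibly empty, on which $w$ has nondecreasing integer differences. Moreover $w(0)\ge m$. Hence there is $t\in\mathbf Z$ with

$$w(d)\ge m+td\qquad(d\in\mathbf Z).\tag{4.3}$$

Indeed, if $w(0)$ is finite, take an integer subgradient at $0$. Otherwise $\operatorname{dom}w$ lies on one side of $0$, and any sufficiently large $|t|$ with the appropriate sign will do. Define

$$g'(a)=\min_y\{g(a,y)-ty\},\qquad f'(a)=\min_z\{f(a,z)+tz\}.$$

These functions are integer-valued and have finite domains. They are $\mu'$-convex, as one sees by applying (2.1) to minimizing points and using $u_n+v_n=p_n+q_n$. By (4.3), $g'+f'\ge m$. The induction hypothesis gives $x'\in\mathbf Z^{n-1}$ for $g'$ and $f'$, and $x=(x',t)$ is as required. □

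The last two lemmas concern a priority rule.

**Lemma 4.5** *The distribution $\lambda^z$ is supported in $\mathrm N(z)$. It is the only distribution with mean $z$ whose support is pairwise adjacent.*

(Proof) The construction of $\lambda^z$ gives the stated properties. For uniqueness, take any distribution with mean $z$ and pairwise adjacent support. By induction, its marginal on the first $n-1$ coordinates is $\lambda^{z[n-1]}$. Its last coordinate takes values in $\{\lfloor z_n\rfloor,\lfloor z_n\rfloor+1\}$, the upper one with mass $z_n-\lfloor z_n\rfloor$. By adjacency, every prefix carrying the upper value ranks at least as high as every prefix carrying the lower value. These conditions determine the distribution. □

**Lemma 4.6** *For every box $B$ there is $\Phi:B\to\mathbf R$ satisfying (2.1) strictly for all nonadjacent $p,q\in B$.*

(Proof) We use induction on $n$, with primes denoting the first $n-1$ coordinates. Let $\Phi'$ be such a function on the projection $B'$ of $B$. Choose $\rho:B'\to(0,1)$ strictly increasing under $\prec_{n-1}$, and put

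$$\Phi(p)=C\,\Phi'(p')+(p_n-\rho(p'))^2.$$

For large $C$, the inequality is strict whenever $p'$ and $q'$ are nonadjacent.

If $p'$ and $q'$ are adjacent, then by (4.1) we may name $u,v$ so that $u'=p'$ and $v'=q'$. With $\delta=\rho(p')-\rho(q')\in(-1,1)$,

$$\Phi(p)+\Phi(q)-\Phi(u)-\Phi(v)=\tfrac12\big((p_n-q_n-\delta)^2-(u_n-v_n-\delta)^2\big).$$

Two points $(p',y)$ and $(q',y')$ are adjacent exactly when $y-y'$ is a nearest integer to $\delta$ in its parity class. The integers $p_n-q_n$ and $u_n-v_n$ have the same parity. Since $u,v$ are adjacent and $p,q$ are not, the right side is positive. □

**Proof of Theorem 3.2:** Fixing coordinates leaves a priority rule with the induced orders. We may therefore discard coordinates in which $B$ has width zero.

Let $z$ be a rational point of the convex hull of $B$. Carry out the construction of $\lambda^z$, using at step $i$ two consecutive integers in the range of $B$ that enclose $z_i$. Split exactly one point at each step, allowing zero weights. This produces $n+1$ affinely independent, pairwise adjacent points of $B$ whose simplex contains $z$. By Lemma 4.5, $\hat g$ is affine on that simplex. Since $\hat g$ is convex, this affine function supports it at $z$.

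We thus have a polynomial-time separation oracle for the polytope $\{(z,s)\mid\hat g(z)\le s\le M\}$, whose defining inequalities have polynomial size. The ellipsoid method [7] finds a minimizer $z$ of $\hat g$. Every point in the support of $\lambda^z$ minimizes $g$. Applied to $g-h$, this solves the left side of (2.3).

For the right side, follow the proof of Lemma 4.4 with $f=-h$ and $m=\min(g+f)$. Suppose that $x_{i+1},\dots,x_n$ have been found. A value of either projected function on $\mathbf Z^i$ is obtained by one minimization of $g$ or $f$, plus a linear term, with the first $i$ coordinates fixed. By (2.2), a shift in the last coordinate preserves convexity for the rule. So $w(0)$ and $w(1)$ are minima of functions that are convex for the rule, have box domains, and can be evaluated in polynomial time. We take $x_i=w(1)-w(0)$, which satisfies (4.3). Each step multiplies the bound on the function values by at most $1+4K$, so all numbers have polynomial size. □
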